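# Approximating Bilateral Problems with Nonlinear T-Monotone Operators by Polylogarithmically Many Unconstrained Systems

Claude

*Autonomous unpublished manuscript*

Active set methods replace a variational inequality by a sequence of systems of equations. We ask how many systems are needed when the feasible set is a bounded box and the operator $f$ is continuous and T-monotone on $\mathbb R^n$. Each system is solved exactly and may add a nonnegative diagonal linear term to $f$. We give a relaxed active set method that reduces the gap function to $\varepsilon$ times the size of $f$ on the box using $O(\log^{5/2}(2/\varepsilon))$ systems, or $O(\log^{2}(2/\varepsilon))$ systems if $f$ is a gradient. The constants are absolute, and no linearity, Lipschitz continuity or strong monotonicity is assumed. T-monotonicity is the conjunction of monotonicity and an order property, and we prove that neither suffices alone. With only one of them, every deterministic method needs, in the worst case over all dimensions, $\Omega(\varepsilon^{-1/4})$ or $\Omega(\varepsilon^{-1/3})$ systems, respectively. With both, it needs $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ systems.

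## 1. Introduction

T-monotone operators [1] arise from discretized reaction-diffusion equations, equations of $p$-Laplace type, and nonlinear networks. Obstacle problems for them are often solved by the primal-dual active set method [2, 3] or by Howard's algorithm [4]. The attraction of the active set approach is that it needs only a solver for equations, so its natural cost is the number of calls to that solver.

The classical bounds for this number grow with the number $n$ of unknowns. For bilateral problems with strictly T-monotone operators, He and Yang [5] study the primal-dual active set method through Howard's algorithm and bound the iteration count of the latter by $n+1$. In their experiment the active set method takes 8 iterations for $n=100$ and 27 for $n=3600$. Papadopoulos and Hintermüller [6] explain such growth: on a mesh, indices leave the active set one layer at a time.

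Splitting, penalty and interior point methods relax the choice between active and inactive indices by adding a diagonal term to the operator [7–10]. The standard linear rates for splitting depend on a condition number. For monotone linear problems, interior point methods need $O(\sqrt n)$ systems to halve the gap [10]. Vladu [11] lowered this to about $n^{1/3}$ for unilateral problems with symmetric M-matrices. Chen, Peng and Wang [12] solve the unilateral problem for graph Laplacians in nearly linear time by graph sparsification, and Liu, Sidford and Tu [13] treat the related M-matrix scaling problem in parallel. The results in [10–13] concern operators given by a fixed matrix.

In this paper we show that polylogarithmically many systems suffice for the whole nonlinear class considered in [5], with both bounds present (Theorem 11). The count depends only on the relative accuracy. We know of no earlier bound of this kind for general T-monotone operators.

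We also identify the reason. An operator is T-monotone exactly when it is monotone and each component is nonincreasing in the other variables. The analysis in [5] rests on two comparison lemmas, which are order properties. Theorem 13 shows that these properties alone cannot give a polylogarithmic bound for any deterministic method, and that monotonicity alone cannot either. Our method uses both. Monotonicity bounds the energy of a step, and the order property ensures that correcting one component never undoes the correction of another.

Several ingredients have precedents. The initial diagonal weights come from primal-dual affine scaling [14]. Increasing the weights of violating components, and controlling the increase by an energy, is familiar from electrical flow and reweighted least squares algorithms [15, 16]. The lower bounds use the resisting oracle technique [17] and Minty's parametrization of monotone operators [18].

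The paper proceeds as follows. Section 2 states the problem and the cost model. Section 3 describes the method, and Section 4 proves the upper bounds. Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$. Inequalities, maxima and minima of vectors are componentwise, and $v^+=\max\{v,0\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $e_i$ is the $i$th unit vector.

**Definition 1.** An operator $f:\mathbb R^n\to\mathbb R^n$ is *T-monotone* if

$$\langle f(v)-f(w),(v-w)^+\rangle\ge0\quad\text{for all }v,w. \tag{1}$$

It is *strictly T-monotone* if, in addition, equality forces $v\le w$. It is *monotone* if $\langle f(v)-f(w),v-w\rangle\ge0$ for all $v,w$. It is *off-diagonally antitone* if $v\ge w$ and $v_i=w_i$ imply $f_i(v)\le f_i(w)$.

**Definition 2.** A *diagonal system* for $f$ is a system of equations

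$$(1-\theta_i)f_i(x)+\theta_ix_i=r_i,\qquad i\in N, \tag{2}$$

with $\theta\in[0,1]^n$ and $r\in\mathbb R^n$. Solving it yields $x$ and $f(x)$.

The reduced systems of the primal-dual active set method are diagonal systems with $\theta_i=1$ on the active sets and $\theta_i=0$ elsewhere. An evaluation of $f$ is the case $\theta=(1,\dots,1)$. Every system $f(x)+Dx=r$ with a nonnegative diagonal matrix $D$ takes the form (2) after scaling its rows.

**Problem 3.** Let $K=\{v\in\mathbb R^n:\phi\le v\le\psi\}$ with finite bounds $\phi<\psi$, and let $f:\mathbb R^n\to\mathbb R^n$ be continuous. Find $x^*\in K$ such that

$$\langle f(x^*),v-x^*\rangle\ge0\quad\text{for all }v\in K. \tag{3}$$

A solution exists by Brouwer's theorem. We measure the accuracy of $x\in K$ by the usual gap function [19],

$$G(x)=\max_{v\in K}\langle f(x),x-v\rangle=G_\phi(x)+G_\psi(x), \tag{4}$$

where

$$G_\phi(x)=\langle f(x)^+,x-\phi\rangle,\qquad G_\psi(x)=\langle(-f(x))^+,\psi-x\rangle .$$

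It vanishes exactly at the solutions of (3), and every solution satisfies

$$\langle f(x)-f(x^*),x-x^*\rangle\le\langle f(x),x-x^*\rangle\le G(x). \tag{5}$$

The *size* of $f$ on the box is

$$B=\max_{v\in K}\sum_{i\in N}(\psi_i-\phi_i)\,|f_i(v)|. \tag{6}$$

Thus $0\le G\le B$ on $K$. The method will not need to know $B$.

The next two lemmas are elementary. Their order statements correspond to [5, Lemmas 4 and 5].

**Lemma 4.** *A continuous operator is T-monotone if and only if it is monotone and off-diagonally antitone.*

*Proof.* Adding (1) to the same inequality with $v$ and $w$ exchanged gives monotonicity. Let $v\ge w$ and $v_i=w_i$. For $\delta>0$, apply (1) to the pair $w+\delta e_i$ and $v$. This gives $f_i(w+\delta e_i)\ge f_i(v)$, and we let $\delta\to0$.

Conversely, put $u=\max\{v,w\}$. If $v_i>w_i$, then $u_i=v_i$ and $u\ge v$, so $f_i(v)\ge f_i(u)$. Hence

$$\langle f(v)-f(w),(v-w)^+\rangle\ge\langle f(u)-f(w),u-w\rangle\ge0. \tag{7}$$

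□

**Lemma 5.** *Let $f$ be continuous and T-monotone, and let $D$ be a diagonal matrix with positive diagonal. Then $f+D$ is a bijection of $\mathbb R^n$, and $f(u)+Du\le f(v)+Dv$ implies $u\le v$.*

*Proof.* A continuous, strongly monotone operator on $\mathbb R^n$ is bijective [20, Section 6.4]. For the second claim put $z=(u-v)^+$. Then

$$0\ge\langle f(u)-f(v),z\rangle+\langle Dz,z\rangle\ge\langle Dz,z\rangle,$$

so $z=0$. □

## 3. Relaxed Active Set Method for the Variational Inequality Problem

In this section and the next, $f$ is continuous and T-monotone. The method keeps a point in the interior of $K$ and reduces the larger of the two terms in (4).

Suppose that this term is $G_\phi$. We remove a fraction $\alpha$ of the multiplier $f(x)^+$, which moves all components down. Each component is tied to its old value by a weight $d_i>0$. A small weight plays the role of an inactive index, and a large weight that of an active one. The weight is doubled if the component moves too close to its lower bound, or if its movement away from the upper bound could add too much to $G_\psi$. Once an index passes both tests, its weight stays fixed.

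> **Algorithm 1: The downward step.**
>
> *Input:* $\alpha\in(0,1]$ and $x$ with $\phi<x<\psi$ and $G_\phi(x)\ge G(x)/2>0$.
>
> *Step 1.* Set $\lambda=f(x)^+$, $\rho=(-f(x))^+$, $b=x-\phi$, $\hat x=x-b/2$ and $S=\alpha^2G_\phi(x)$. For $i\in N$ set
> $$q_i=b_i\big(|f_i(x)|+|f_i(\hat x)|\big)+\frac{G(x)}n,\qquad Q=\sum_{j\in N}q_j,$$
> $$s_i=\frac{Sq_i}{Q},\qquad d_i^1=\frac{\lambda_i}{b_i}+\frac{s_i}{b_i^2}.$$
> Set $U^0=N$ and $k=1$.
>
> *Step 2.* With $D^k=\operatorname{diag}(d^k)$, solve
> $$f(y^k)+D^k(y^k-x)=f(x)-\alpha\lambda, \tag{8}$$
> and set $t^k=x-y^k$.
>
> *Step 3.* Let $U^k$ consist of those $i\in U^{k-1}$ for which
> $$t_i^k>b_i/2\qquad\text{or}\qquad\rho_it_i^k>2d_i^k(t_i^k)^2+s_i. \tag{9}$$
>
> *Step 4.* If $U^k=\emptyset$, return $y^k$. Otherwise set $d_i^{k+1}=2d_i^k$ on $U^k$ and $d_i^{k+1}=d_i^k$ elsewhere, increase $k$ by one, and go to Step 2.

All weights are positive, so (8) has a unique solution by Lemma 5.

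The *upward step* applies Algorithm 1 at the point $-x$ to the operator $v\mapsto-f(-v)$ on the box $-K$, and negates the result. This reflection preserves T-monotonicity, $G$, $B$ and the property of being a gradient. It exchanges $G_\phi$ and $G_\psi$. It therefore suffices to analyze the downward step.

> **Algorithm 2: The relaxed active set method.**
>
> *Step 1.* Set $x=(\phi+\psi)/2$ and $\alpha=1$.
>
> *Step 2.* If $G(x)$ is at most the prescribed tolerance, stop.
>
> *Step 3.* Compute $y$ by the downward step if $G_\phi(x)\ge G_\psi(x)$, and by the upward step otherwise.
>
> *Step 4.* If $G(y)\le(1-\alpha/4)G(x)$, accept the step and set $x=y$. Otherwise keep $x$ and halve $\alpha$. Go to Step 2.

*Remark 6.* For a nonsingular M-matrix $A$ there is a vector $v>0$ with $Av\ge0$, which gives a weighted maximum principle. Nonlinear T-monotone operators need not have such a vector. For example, the gradient $f$ of

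$$\tfrac12\big((x_1-2x_2)^+\big)^2+\tfrac12\big((x_2-2x_1)^+\big)^2$$

is T-monotone by Lemma 4. The inequality $f'(x)v\ge0$ forces $v_1=2v_2$ at $x=(1,0)$ and $v_2=2v_1$ at $x=(0,1)$. The analysis below uses no maximum-norm estimate of this type.

## 4. Convergence Results

We first study one call of Algorithm 1. Its data satisfy

$$\sum_is_i=S,\qquad\sum_i\lambda_ib_i=G_\phi(x),\qquad S\le G(x)\le Q\le3B. \tag{10}$$

Part (a) of the next lemma expresses the order property, and part (b) expresses monotonicity.

**Lemma 7.** *The displacements in Algorithm 1 satisfy*

(a) $t^1\ge t^2\ge\dots\ge0$;

(b) $\langle D^kt^k,t^k\rangle\le\alpha\langle\lambda,t^k\rangle\le S$ *for every $k$.*

*Proof.* (a) By (8), $f(y^k)+D^ky^k\le f(x)+D^kx$. Lemma 5 gives $t^k\ge0$. Consequently

$$f(y^k)+D^{k+1}(y^k-x)=f(x)-\alpha\lambda-(D^{k+1}-D^k)t^k\le f(y^{k+1})+D^{k+1}(y^{k+1}-x),$$

and Lemma 5 gives $y^k\le y^{k+1}$.

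(b) By (8), $f(x)-f(y^k)=\alpha\lambda-D^kt^k$. Taking the inner product with $t^k=x-y^k$ and using monotonicity proves the first inequality. Since $d_i^k\ge\lambda_i/b_i$, the Cauchy–Schwarz inequality gives

$$\big(\alpha\langle\lambda,t^k\rangle\big)^2\le\alpha^2\Big(\sum_i\lambda_ib_i\Big)\Big(\sum_i\frac{\lambda_i}{b_i}(t_i^k)^2\Big)\le S\,\langle D^kt^k,t^k\rangle\le S\,\alpha\langle\lambda,t^k\rangle .$$

This proves the second. □

**Lemma 8.** *Algorithm 1 stops after solving (8) a number $R\le3+2\log_2(Q/S)$ of times. Its output $y$ satisfies $\hat x\le y\le x$, and hence $\phi<y<\psi$.*

*Proof.* An index that leaves the sets $U^k$ has displacement at most $b_i/2$ at that time. By Lemma 7(a), this remains true afterwards. This proves the assertion about the output.

Suppose that (8) is solved for some $k$ with $2^{k-1}\ge2(Q/S)^2$. It suffices to show that $U^k=\emptyset$. Every $i\in U^{k-1}$ has had its weight doubled $k-1$ times. Since $q_i/s_i=Q/S\ge1$,

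$$d_i^k\ge\frac{2q_i^2}{s_ib_i^2}\ge\frac{2q_i}{b_i^2},\qquad i\in U^{k-1}. \tag{11}$$

For these indices,

$$2d_i^k(t_i^k)^2+s_i\ge2\sqrt{2d_i^ks_i}\;t_i^k\ge\frac{4q_i}{b_i}\,t_i^k\ge\rho_it_i^k .$$

Thus the second alternative in (9) does not occur.

To exclude the first, put $z=\max\{y^k,\hat x\}$. We claim that

$$f_i(z)+d_i^k(z_i-x_i)\le f_i(x)-\alpha\lambda_i,\qquad i\in N. \tag{12}$$

If $y_i^k\ge\hat x_i$, then $z_i=y_i^k$ and $f_i(z)\le f_i(y^k)$ by Lemma 4, so (12) follows from (8). If $y_i^k<\hat x_i$, then $i\in U^{k-1}$ by the first paragraph. In this case $z_i=\hat x_i$ and $f_i(z)\le f_i(\hat x)$. By (11), the left side of (12) is at most

$$f_i(\hat x)-\frac{q_i}{b_i}\le-|f_i(x)|\le f_i(x)-\alpha\lambda_i .$$

This proves (12). Lemma 5 now gives $z\le y^k$, that is, $t^k\le b/2$. Hence $U^k=\emptyset$. □

Larger weights can produce larger multipliers, and so can increase the gap. The next lemma shows that this loss is of second order in $\alpha$, while the gain is of first order.

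**Lemma 9.** *The output $y$ of Algorithm 1 satisfies*

$$G(y)\le G(x)-\alpha(1-C\alpha)\,G_\phi(x) \tag{13}$$

*with $C=8\sqrt R$. If $f$ is a gradient, then (13) also holds with $C=12$.*

*Proof.* Write $t=t^R$ and $d=d^R$. Let $k_i\ge1$ be the first $k$ with $i\notin U^k$, so that $d_i=d_i^{k_i}$. Define

$$\tau_i=t_i^1\quad\text{if }k_i=1,\qquad\tau_i=t_i^{k_i-1}\quad\text{if }k_i\ge2 .$$

Then $0\le t_i\le t_i^{k_i}\le\tau_i$. By (8),

$$f_i(y)=(1-\alpha)\lambda_i-\rho_i+d_it_i. \tag{14}$$

*The contribution of the lower bound.* From (14),

$$f_i(y)^+(y_i-\phi_i)\le(1-\alpha)\lambda_i(b_i-t_i)+(d_it_i-\rho_i)^+b_i .$$

There are three cases for the last term.

- If $k_i=1$, it is at most $d_i^1t_ib_i\le\lambda_it_i+s_i/2$, because $t_i\le b_i/2$.
- If $k_i\ge2$ and $\tau_i>b_i/2$, it is at most $2d_i\tau_it_i$.
- If $k_i\ge2$ and $\tau_i\le b_i/2$, the second alternative in (9) held in round $k_i-1$, when the weight was $d_i/2$. Thus $\rho_i>d_i\tau_i\ge d_it_i$, and the term vanishes.

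In every case,

$$f_i(y)^+(y_i-\phi_i)\le(1-\alpha)\lambda_ib_i+\alpha\lambda_it_i+\tfrac12s_i+2d_i\tau_it_i. \tag{15}$$

*The contribution of the upper bound.* By the definition of $k_i$, we have $\rho_it_i^{k_i}\le2d_i(t_i^{k_i})^2+s_i$. Multiplying by $t_i/t_i^{k_i}\le1$ gives $\rho_it_i\le2d_i\tau_it_i+s_i$. This also holds if $t_i^{k_i}=0$, since then $t_i=0$. By (14), $(-f_i(y))^+\le\rho_i$. Therefore

$$(-f_i(y))^+(\psi_i-y_i)\le\rho_i(\psi_i-x_i)+s_i+2d_i\tau_it_i. \tag{16}$$

*Summation.* Put $V=\sum_id_i\tau_i^2$. We add (15) and (16) over $i$, and use Lemma 7(b) and the Cauchy–Schwarz inequality, to obtain

$$G(y)\le G(x)-\alpha G_\phi(x)+\tfrac52S+4\sqrt{VS}. \tag{17}$$

The indices with $k_i=1$ contribute at most $S$ to $V$. The others contribute at most $2W$, where

$$W=\sum_{k=1}^{R-1}\sum_{i\in U^k}d_i^k(t_i^k)^2 .$$

Lemma 7(b) gives $W\le(R-1)S$, and so $V\le(2R-1)S$. Since $\frac52+4\sqrt{2R-1}\le8\sqrt R$ and $S=\alpha^2G_\phi(x)$, the first assertion follows.

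*Gradients.* Let $f=\nabla E$. Then $E$ is convex, and (8) says that $t^k$ minimizes

$$\Phi_k(u)=\big[E(x-u)-E(x)+\langle f(x),u\rangle\big]-\alpha\langle\lambda,u\rangle+\tfrac12\langle D^ku,u\rangle .$$

The expression in brackets is convex and nonnegative. Since $d_i^1\ge\lambda_i/b_i$, we have $\min\Phi_1\ge-S/2$. Also $\min\Phi_R\le\Phi_R(0)=0$. For $k<R$ and every $u$,

$$\begin{aligned}\Phi_{k+1}(u)&=\Phi_k(u)+\tfrac12\sum_{i\in U^k}d_i^ku_i^2\\&\ge\min\Phi_k+\tfrac12\sum_{i\in U^k}d_i^k\big[(u_i-t_i^k)^2+u_i^2\big]\\&\ge\min\Phi_k+\tfrac14\sum_{i\in U^k}d_i^k(t_i^k)^2 .\end{aligned}$$

Minimizing over $u$ and summing over $k$ gives $W\le2S$, and so $V\le5S$. The second assertion follows from (17), because $\frac52+4\sqrt5<12$. □

*Remark 10.* Lemmas 8 and 9 involve $f$ only through the ratio $Q/S$. This is why no Lipschitz constant, modulus of monotonicity or dimension appears in the main result.

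**Theorem 11.** *Let $f$ in Problem 3 be T-monotone. Let $0<\varepsilon<1$ and $\ell=\log_2(2/\varepsilon)$. Then Algorithm 2, with any tolerance at most $\varepsilon B$, reaches a point $x\in K$ with $G(x)\le\varepsilon B$ after solving*

(a) $O(\ell^{5/2})$ *diagonal systems;*

(b) $O(\ell^{2})$ *diagonal systems if $f$ is a gradient.*

*Evaluations of $f$ are included in these counts, and the implied constants are absolute.*

*Proof.* By Lemma 8, all iterates of Algorithm 2 lie in the interior of $K$, so the method is well defined. As long as $G(x)>\varepsilon B$, we have $S\ge\alpha^2\varepsilon B/2$. Then (10) gives $Q/S\le3\cdot2^\ell/\alpha^2$, and Lemma 8 gives

$$R\le7+2\ell+4\log_2(1/\alpha). \tag{18}$$

By (13), a step is accepted whenever $C\alpha\le1/2$.

(a) Let $\alpha_*$ be the power of $1/2$ with

$$\frac1{256\sqrt\ell}<\alpha_*\le\frac1{128\sqrt\ell}.$$

For $\alpha\ge\alpha_*$, (18) gives $R\le39+2\ell+2\log_2\ell\le43\ell$. For $\alpha=\alpha_*$ it follows that $C\alpha\le8\sqrt{43}/128<1/2$. Hence $\alpha$ never falls below $\alpha_*$, and at most $\log_2(1/\alpha_*)$ steps are rejected.

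The initial gap is at most $B$, and each accepted step multiplies it by at most $1-\alpha_*/4$. So there are at most $1+(4/\alpha_*)\ln(1/\varepsilon)$ accepted steps. Altogether there are $O(\ell^{3/2})$ steps. Each uses at most $43\ell$ systems (8) and at most three evaluations of $f$.

(b) Repeat the argument with $C=12$ and $\alpha_*=1/32$. There are $O(\ell)$ steps, each with $R\le27+2\ell$. □

The gap controls the usual errors. Under strict complementarity it also identifies the active sets.

**Corollary 12.** *Let $x$ be the point in Theorem 11, and let $x^*$ solve (3).*

(a) *If $f=\nabla E$, then $E(x)-E(x^*)\le\varepsilon B$.*

(b) *If $f$ is strongly monotone with modulus $\mu>0$, then $\|x-x^*\|^2\le\varepsilon B/\mu$.*

(c) *In case (b), let $f$ be $L$-Lipschitz on $K$ and let $c>0$. Suppose that each number $x_i^*-f_i(x^*)/c$ has distance at least $\delta>0$ from $\phi_i$ and $\psi_i$. If $\varepsilon B<\mu\delta^2/(1+L/c)^2$, then one step of the primal-dual active set method with parameter $c$, started at $(x,f(x))$, returns $x^*$.*

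*Proof.* Parts (a) and (b) follow from (5), using the convexity of $E$ in (a). For (c), put $w=x-f(x)/c$ and $w^*=x^*-f(x^*)/c$. By (b), $\|w-w^*\|<\delta$. So the active sets $\{i:w_i<\phi_i\}$ and $\{i:w_i>\psi_i\}$ are the same as those determined by $w^*$. Hence $x^*$ solves the reduced system, and by strong monotonicity it is the only solution. □

As an illustration, take a uniform grid of width $h$ in the unit cube of $\mathbb R^\kappa$, with zero boundary values, and let

$$E(x)=\frac{h^\kappa}p\sum_{\text{edges }ij}\Big|\frac{x_i-x_j}h\Big|^p+h^\kappa\sum_i\Gamma_i(x_i),\qquad1<p<\infty .$$

Assume that the obstacles are uniformly bounded, and that the $\Gamma_i$ are convex $C^1$ functions on $\mathbb R$ whose derivatives are uniformly bounded between the obstacles. Then $\nabla E$ is T-monotone by Lemma 4, and $B=O(h^{-p})$. For fixed $p$ and $\kappa$, an energy error of any fixed power of $h$ is reached with $O(\log^2(1/h))$ systems. The test problem of [5] is a case with $p=\kappa=2$, once its reaction term is extended monotonically and continuously outside $[0,1]$.

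## 5. Worst-Case Examples

We now show that both properties in Lemma 4 are needed. A *deterministic method* is given $n$, $\phi$ and $\psi$. It chooses each diagonal system as an arbitrary function of the earlier answers, and finally outputs a point of $K$. It has no other access to $f$, and its remaining computations are free.

We say that $f$ has the *comparison property* if, for each $I\subseteq N$, the inequalities $y_i\le z_i$ on $I$ and $f_i(y)\le f_i(z)$ on $N\setminus I$ imply $y\le z$. This is the conclusion of [5, Lemma 5].

**Theorem 13.** *Let $J\ge2$ be an integer and $K=[0,1]^n$. Consider a deterministic method that solves fewer than $J$ diagonal systems. In each case below there is a Lipschitz continuous operator $f$, all of whose diagonal systems are uniquely solvable, for which the output $x$ satisfies the stated bound with $B>0$.*

(a) *For $n=J^3$, the operator is strongly monotone, and*
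$$G(x)\ge\frac B{144J^4}.$$

(b) *For $n=J(J+3)$, the operator is off-diagonally antitone and has the comparison property, and*
$$G(x)\ge\frac B{128(J+3)^3}.$$

(c) *For $n=J(J+3)$, the operator is strictly T-monotone, and*
$$G(x)\ge\big(16(J+3)\big)^{-2J-1}B.$$

*Thus a guarantee $G(x)\le\varepsilon B$ in all dimensions requires $\Omega(\varepsilon^{-1/4})$, $\Omega(\varepsilon^{-1/3})$ and $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ systems in the respective classes, as $\varepsilon\to0$.*

*Proof.* After adding queries, we may assume that there are exactly $J$ and that the last one evaluates $f$ at the output. Vectors are divided into $J$ blocks $x^{(1)},\dots,x^{(J)}$ of length $m$. Each block has hidden parameters. Those of block $k$ will be chosen at the $k$th query, consistently with all earlier answers.

**(a)** *The operator.* Let $m=J^2$, $\nu=\sqrt{1-1/J}$ and $h_j=\nu^{2(j-1)}$. Then $1/3\le h_j\le1$ for $j\le J$. Given indices $p_j\in\{1,\dots,m\}$ and signs $\sigma_j$, define $Z:\mathbb R^n\to\mathbb R^n$ by

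$$Z^{(j)}(a)=\sigma_j\big(h_j-\nu\,\delta_{j-1}(a)\big)^+e_{p_j},\qquad\delta_j(a)=\|a^{(j)}-h_je_{p_j}\|, \tag{19}$$

with $\delta_0=0$. This map is $\nu$-Lipschitz, and

$$\delta_j(a)\ge\nu h_j\quad\Longrightarrow\quad Z^{(j+1)}(a)=0\qquad(j<J). \tag{20}$$

For each $x$, the equation $a+Z(a)=2x$ has a unique solution, which is a Lipschitz function of $x$. Put $z=Z(a)$ and $f(x)=a-x=x-z$. For differences between two points,

$$4\langle\Delta f,\Delta x\rangle=\|\Delta a\|^2-\|\Delta z\|^2\ge\frac{\|\Delta a\|^2}J\ge\frac{\|\Delta x\|^2}J .$$

So $f$ is strongly monotone. System (2) becomes

$$a_i=(1-2\theta_i)Z_i(a)+2r_i, \tag{21}$$

which is uniquely solvable block by block.

*The answers.* At query $k$, the parameters of the blocks before $k$ are fixed. Solve (21) in those blocks. Let $c_1,\dots,c_k$ be the $k$th blocks of $2r$ in the queries made so far. The sum of $(c_l)_p^2/\|c_l\|^2$ over the nonzero $c_l$ has average at most $1/J$ over $p$. We can therefore choose $p=p_k$ with

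$$(c_l)_p^2\le\|c_l\|^2/J\quad\text{for all }l\le k .$$

Choose $\sigma_k$ so that $(1-2\theta_p^{(k)})\sigma_k\le0$ in the current query, and solve (21) in block $k$. In the later blocks, answer with $z^{(j)}=0$ and $a^{(j)}=2r^{(j)}$. The method receives $x=(a+z)/2$ and $f(x)=(a-z)/2$.

In each query $l\le k$, the answer has $a^{(k)}=c_l-\xi e_p$ for some $\xi\ge0$. Therefore

$$\delta_k(a)^2\ge\|c_l\|^2-\frac{2(h_k+\xi)\|c_l\|}{\sqrt J}+(h_k+\xi)^2\ge\Big(1-\frac1J\Big)(h_k+\xi)^2\ge\nu^2h_k^2 .$$

By (20), every answer is correct for the final operator. Moreover, $\delta_J(a)\ge\nu h_J$ at the output $x$.

*The gap.* At the output, put $u=\min\{x,f(x)\}$, so that $2u=a-|z|$. By (19), $\big\||z^{(j)}|-h_je_{p_j}\big\|\le\delta_{j-1}$. Hence $\delta_j\le\delta_{j-1}+2\|u^{(j)}\|$, and

$$\nu h_J\le\delta_J\le2\sqrt J\,\|u\| .$$

The point $x-u=z^+$ belongs to $K$. Since $x\ge0$,

$$G(x)\ge\langle f(x),u\rangle\ge\|u\|^2\ge\frac1{72J}.$$

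Finally, $|f_i|\le2$ on $K$, so $B\le2J^3$. This proves (a).

**(b)** *The operator.* Let $m=J+3$, and let

$$\chi(s)=\operatorname{sign}(s)\min\{1,(8|s|-1)^+\}.$$

This function is nondecreasing and 8-Lipschitz. It vanishes for $|s|\le1/8$ and has modulus one for $|s|\ge1/4$. For $u\in\mathbb R^m$ define

$$\gamma_p(u)=\Big(1-\sum_{i=1}^m\big|\chi\big((u-e_p)_i\big)\big|\Big)^+,\qquad\omega(u)=m-2+\sum_{i=1}^m\big[\chi(u_i)+\chi(u_i-1)\big].$$

These functions have the following properties.

1. If $\|u-e_p\|_\infty\le1/8$, then $\gamma_p(u)=1$ and $\omega(u)=0$.
2. If $\|u-e_p\|_\infty\ge1/4$, then $\gamma_p(u)=0$.
3. If $u\le u'$, then $|\gamma_p(u')-\gamma_p(u)|\le\omega(u')-\omega(u)$.

Given indices $p_j\ne p_j'$ in each block, put $f(x)=x-H(x)$, where

$$H^{(j)}(x)=g_j\,(e_{p_j}-e_{p_j'})+\omega_j\,(1,\dots,1). \tag{22}$$

Here $g_1=1$ and $\omega_1=0$, while $g_j=\gamma_{p_{j-1}}(x^{(j-1)})$ and $\omega_j=\omega(x^{(j-1)})$ for $j\ge2$.

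By property 3, $H$ preserves order. So $f$ is off-diagonally antitone, and induction over the blocks gives the comparison property. System (2) reads $x_i=(1-\theta_i)H_i(x)+r_i$ and is uniquely solvable block by block.

*The answers.* At query $k$, solve the system in the blocks before $k$. This determines $g_k$ and $\omega_k$. We shall choose $p_k,p_k'$ so that

$$\|x^{(k)}-e_{p_k}\|_\infty\ge1/4. \tag{23}$$

The later blocks are then computed with $g_j=0$. If one of these blocks satisfies $\|x^{(j)}-e_p\|_\infty<1/4$, we forbid $p$ as a future value of $p_j$. This forbids at most one index per block and query. By (23) and property 2, all answers are then correct for the final operator.

To obtain (23), work within block $k$ and put $\xi_i=(1-\theta_i)\omega_k+r_i$. A choice $p,p'$ gives

$$x^{(k)}=\xi+g_k(1-\theta_p)e_p-g_k(1-\theta_{p'})e_{p'} .$$

At least $m-(J-1)=4$ indices are not forbidden. If three or more components of $\xi$ have modulus at least $1/4$, any two permitted indices will do, since one of those components is left unchanged. Otherwise choose permitted $p,p'$ with $|\xi_p|,|\xi_{p'}|<1/4$, labeled so that $\theta_{p'}\le\theta_p$. If $x_p^{(k)}>3/4$, then $g_k(1-\theta_p)>1/2$, and so $x_{p'}^{(k)}<-1/4$. Thus (23) holds in either case.

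*The gap.* The output satisfies (23) with $k=J$. Let $j$ be the first block with $\|x^{(j)}-e_{p_j}\|_\infty>1/8$. By property 1, $H^{(j)}(x)=e_{p_j}-e_{p_j'}$. Let $v\in K$ be obtained from $x$ by replacing block $j$ with $e_{p_j}$. Then

$$G(x)\ge\langle f(x),x-v\rangle=\|x^{(j)}-e_{p_j}\|^2+x_{p_j'}^{(j)}>\frac1{64}. \tag{24}$$

On $[0,1]^m$ we have $-2\le\omega\le2m-2$. So $|f_i|\le2m$ on $K$, and $B\le2m^3$. This proves (b).

**(c)** The functions $\gamma_p$ and $\omega$ are 8-Lipschitz in the $\ell_1$ norm. Hence $H^{(j)}$ is $L$-Lipschitz in $x^{(j-1)}$ for the Euclidean norm, with $L=16m$. Multiply block $j$ of the operator in (b) by $L^{-2(j-1)}$, and call the result $\tilde f$. With $\eta_j=L^{-(j-1)}\|\Delta x^{(j)}\|$,

$$\langle\Delta\tilde f,\Delta x\rangle\ge\sum_{j=1}^J\eta_j^2-\sum_{j=2}^J\eta_{j-1}\eta_j>0\qquad\text{if }\Delta x\ne0 .$$

The operator $\tilde f$ is still off-diagonally antitone, so it is strictly T-monotone by (7). After scaling its rows, a diagonal system for $\tilde f$ is one for $f$. The answers constructed in (b) therefore apply. The lower bound (24) is multiplied by at least $L^{-2(J-1)}$, and $B\le2m^3$ still holds. Since $128m^3\le L^3$, this proves (c). □

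## 6. Concluding Remarks

For continuous T-monotone operators on $\mathbb R^n$, finite bilateral constraints can be handled to relative accuracy $\varepsilon$ by a number of diagonal systems that is polylogarithmic in $1/\varepsilon$, uniformly in the operator and the dimension. For deterministic methods, the worst-case number becomes at least a power of $1/\varepsilon$ if either monotonicity or the order property is dropped.

These results count exactly solved systems. They do not bound the cost of one nonlinear solve, the constants have not been optimized, and we report no numerical experiments. Two questions remain open here. The first is the optimal exponent of $\log(1/\varepsilon)$, which lies between $1$ and $5/2$. The second is whether a polylogarithmic bound for all T-monotone operators is possible with $\theta\in\{0,1\}^n$ in (2), that is, with unrelaxed active sets.
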